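# Sharp Power Bounds for Size-Controlled Autocorrelation Robust Tests, with an Application to Trend Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pötscher and Preinerstorfer (2019) show that many tests for polynomial trends have size one at every critical value, even in small models of stationary Gaussian errors. We determine how much of this obstruction applies to arbitrary tests. For the slope of a linear trend we construct a consistent test whose size over all stationary Gaussian errors is exactly $\alpha$ for every $n\ge3$. The test is not location invariant. If the spectral density is continuous at zero and bounded away from zero, it detects slopes of order $n^{-5/4}$. No size-controlled test improves this rate except on a null set of intercepts, and our test attains the optimal constant in an exponent of the type II error. We also obtain the optimal rates for polynomial trends, with and without Gaussianity, and a fixed-sample exponent for every design.

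## 1 Introduction

Preinerstorfer and Pötscher (2016) and Pötscher and Preinerstorfer (2018, 2019), referred to below as PP16, PP18 and PP19, study when the size of a robust F-type test can be controlled by the choice of a critical value. They find two obstructions. The first, from PP16, is a concentration space of the covariance model that lies in the span of the regressors and affects the hypothesis. The second, from PP19, also involves "higher-order" concentration spaces, which appear after the unrestricted regressors have been projected out.

The second obstruction is present in every test of a polynomial trend. An F-type trend test with an everywhere defined, nonnegative definite covariance estimator therefore has size one once all stationary AR(2) errors are admitted. The same is true of the tests recommended by Vogelsang (1998) and Bunzel and Vogelsang (2005) if white noise may be added to these errors (PP19, Section 5).

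These results concern invariant tests, and one might expect them to reflect an impossibility for all tests. We show that the two obstructions differ in this respect. In Gaussian models that allow white noise to be added, the first prevents every size-controlled test from being consistent as the error variance tends to zero. If only the second is present, consistent size-controlled tests exist, but they separate the hypotheses at a slower rate. For stationary models that contain AR(2) plus white noise, the rate is the power $\theta$ of the error standard deviation, where $\theta$ is a ratio of two of the integers $\rho(\omega,\mathcal L)$ used in PP19.

Our main results concern the trend model $y_t=\sum_{i<k}\beta_it^i+u_t$ as $n\to\infty$. The table shows the optimal separation rate for $\beta_j$, $1\le j<k$, when the errors are in fact Gaussian white noise and the other coefficients are fixed. The first row is classical. The lower bounds in the other rows hold at almost every value of the other coefficients.

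| Size is controlled under | Slope ($k=2$) | General $\beta_j$ |
|---|---|---|
| Gaussian white noise | $n^{-3/2}$ | $n^{-j-1/2}$ |
| all stationary Gaussian errors | $n^{-5/4}$ | $n^{-j-j/(2k)}$ |
| all strictly stationary errors | $n^{-1}$ | $n^{-j}$ |

For the Gaussian linear trend we also find the exact size and the limiting power of our test, and we prove a lower bound with the same constant. The mechanism is that the variance of the slope of a stationary process is at most the product of the standard deviations of its level and its curvature. Invariant tests discard the observed level. Yet even one observation of the level gives an upper confidence bound for its standard deviation, whatever the intercept may be.

That last idea underlies the single-observation confidence intervals of Abbott and Rosenblatt (1962); see also Wall, Boen and Tweedie (2001). The variance inequality is a version of the interpolation inequality for derivatives in Hardy, Littlewood and Pólya (1934). Our use of a modulus of continuity follows Donoho (1994), and the almost-everywhere lower bounds are in the spirit of Le Cam (1953). Our least favorable errors, a slow random cosine added to noise, come from the construction in Appendix B of PP19.

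Among earlier positive results, Dufour (1990) and Dufour and Neifar (2004) give finite-sample tests for regressions with Gaussian AR(1) and AR(2) errors. Impossibility results in related problems are given by Dufour (1997) and Pötscher (2002). We know of no earlier consistent trend test with size control over all stationary Gaussian errors, and of no earlier rate bound for such tests.

Section 2 fixes notation. Section 3 treats a fixed sample size, first for general covariance models and then for stationary errors. Section 4 treats trends. The proofs are in the appendices.

## 2 Framework

### 2.1 The model

Let $\mathbf Y=X\beta+\mathbf U$, where $X$ is a nonstochastic $n\times k$ matrix of rank $k<n$. Except in Section 4.3, $\mathbf U\sim N(0,\sigma^2\Sigma)$ with $\sigma>0$ and $\Sigma\in\mathfrak C$. The *covariance model* $\mathfrak C$ is a nonempty set of positive definite matrices, normalized to have trace $n$. We test $R\beta=r$, where $R$ is $q\times k$ of rank $q\ge1$.

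Put $\mathfrak M=\operatorname{span}(X)$, $\mathfrak M_0=\{X\beta:R\beta=r\}$ and $\mathfrak M_0^{lin}=\{X\beta:R\beta=0\}$. Let $H=R(X'X)^{-1}X'$, and let $\Pi$ be the orthogonal projection onto $\mathfrak M^\perp$. Then $\ker H\cap\ker\Pi=\mathfrak M_0^{lin}$.

A *test* is any Borel function $\varphi:\mathbb R^n\to[0,1]$. Its expectation under $N(\mu,\Gamma)$ is $E_{\mu,\Gamma}\varphi$. Its *size* is the supremum of $E_{\mu,\sigma^2\Sigma}\varphi$ over $\mu\in\mathfrak M_0$, $\sigma>0$ and $\Sigma\in\mathfrak C$. It is *invariant* if it is unchanged by all maps $y\mapsto\delta(y-\mu_0)+\mu_0'$ with $\delta\ne0$ and $\mu_0,\mu_0'\in\mathfrak M_0$.

Throughout, $\alpha\in(0,1)$, the variables $G_1,G_2$ are independent standard normal, $\Phi$ is their distribution function, and $\iota$ is the imaginary unit.

### 2.2 Classes of covariance models

Let $\mathcal K$ be the closure of $\{\sigma^2\Sigma:\sigma>0,\Sigma\in\mathfrak C\}$. By Scheffé's lemma, a test of size at most $\alpha$ satisfies
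$$E_{\mu_0,\Gamma}\varphi\le\alpha\quad\text{for all }\mu_0\in\mathfrak M_0\text{ and all nonsingular }\Gamma\in\mathcal K.\tag{1}$$
We call $\mathfrak C$ *noise-stable* if $\Gamma+\sigma^2I_n\in\mathcal K$ for all $\Gamma\in\mathcal K$ and $\sigma>0$.

Let $\mathfrak F_{\rm all}$ be the set of even probability densities on $[-\pi,\pi]$, and put $\Sigma(f)=[\int e^{-\iota(s-t)\omega}f(\omega)d\omega]_{s,t=1}^n$. Size *over* $\mathfrak F\subseteq\mathfrak F_{\rm all}$ refers to the model $\{\Sigma(f):f\in\mathfrak F\}$. The set $\mathfrak F_{\rm AR(2)}$ consists of the normalized spectral densities of stationary autoregressions of order at most two. For $f\in\mathfrak F_{\rm all}$ put
$$\mathfrak F(f)=\{cf_1+(1-c)f:\ f_1\in\mathfrak F_{\rm AR(2)},\ 0\le c\le1\}.$$
For constant $f$ this is the set $\mathfrak F^{ext}_{\rm AR(2)}$ of PP19. Both $\mathfrak F^{ext}_{\rm AR(2)}$ and $\mathfrak F_{\rm all}$ give noise-stable models.

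For real $\omega$, let $\Gamma(\omega)=[\cos((s-t)\omega)]_{s,t=1}^n$, the covariance matrix of $G_2\cos\omega t+G_1\sin\omega t$. We use the following known fact (see Lemma G.2 of PP16 and the proof of Lemma 3.8 of PP19):
$$\text{every }\Gamma(\omega)\text{ is a limit of matrices }\Sigma(f_m)\text{ with }f_m\in\mathfrak F_{\rm AR(2)}.\tag{2}$$

## 3 Results on the power of arbitrary size-controlled tests

### 3.1 General covariance models

For $\Gamma\in\mathcal K$ define
$$s_0(\Gamma)=(\operatorname{tr}\Gamma)^{1/2},\qquad s_1(\Gamma)=(\operatorname{tr}H\Gamma H')^{1/2},\qquad s_2(\Gamma)=(\operatorname{tr}\Pi\Gamma\Pi)^{1/2}.$$
These measure the noise in the data, in the estimator of $R\beta$, and in the residuals. For $B,\sigma\ge0$ put
$$\Psi(B,\sigma)=\max\{s_1(\Gamma):\ \Gamma\in\mathcal K,\ s_0(\Gamma)\le B,\ s_2(\Gamma)\le\sigma\}.$$
The function $\Psi$ is nondecreasing in each argument, positively homogeneous of degree one, and positive on $(0,\infty)^2$. By compactness the maximum is attained and $\Psi$ is upper semicontinuous.

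Fix a reference point $\mu_*\in\mathfrak M_0$ and consider the alternatives
$$\mathfrak A(B,d)=\{\mu\in\mathfrak M:\ \|\mu-\mu_*\|\le B,\ \|H\mu-r\|\ge d\}.$$

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$.*

1. *The test that rejects when*
$$\|Hy-r\|>10\alpha^{-3/2}\,\Psi(\|y-\mu_*\|,\|\Pi y\|)\tag{3}$$
*has size at most $\alpha$. There is $K=K(n,\alpha,\varepsilon)$ such that its power at $(\mu,\sigma^2\Sigma)$ is at least $1-\varepsilon$ whenever $0<\sigma\le B$, $\Sigma\in\mathfrak C$ and $\mu\in\mathfrak A(B,K\Psi(B,\sigma))$.*

2. *Suppose $\mathfrak C$ is noise-stable. For every test $\varphi$ of size at most $\alpha$ and all $B,\sigma>0$, there is $\mu\in\mathfrak A(B,\varepsilon^2\Psi(B,\sigma)/16)$ with $E_{\mu,\sigma^2I_n}\varphi\le\alpha+\varepsilon$.*

The test (3) does not use $B$, and its size is controlled over the whole unbounded null hypothesis.

To compare this with PP16 and PP19 we recall two definitions. A *concentration space* is the column space of a singular matrix in the closure of $\mathfrak C$. Next let $P$ be the orthogonal projection onto $(\mathfrak M_0^{lin})^\perp$, and let $\mathcal D$ be the closure of $\{P\Sigma P/\|P\Sigma P\|:\Sigma\in\mathfrak C\}$. Then $\mathbb J(\mathfrak M_0^{lin},\mathfrak C)$ consists of the column spaces of those matrices in $\mathcal D$ whose rank is less than $n-\dim\mathfrak M_0^{lin}$. The two obstructions are:

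- **(O1)** Some concentration space is contained in $\mathfrak M$ but not in $\mathfrak M_0^{lin}$.
- **(O2)** Some element of $\mathbb J(\mathfrak M_0^{lin},\mathfrak C)$ is contained in $\mathfrak M$.

Theorem 3.1 of PP19 derives size one from (O2), where PP16 needed (O1); see Appendix A.1 of PP19.

**Lemma 3.2.** *(O1) holds if and only if $\Psi(1,0)>0$. (O2) holds if and only if $\sup_B\Psi(B,1)=\infty$.*

Call a test *small-noise consistent* if $\inf_{\Sigma\in\mathfrak C}E_{\mu,\sigma^2\Sigma}\varphi\to1$ as $\sigma\to0$, for every $\mu\in\mathfrak M\setminus\mathfrak M_0$.

**Corollary 3.3.** *Let $\mathfrak C$ be noise-stable. A small-noise consistent test of size at most $\alpha$ exists if and only if (O1) fails. If $q=1$ and (O2) holds, no such test is invariant.*

### 3.2 Stationary errors

Let $E_{n,s}(\omega)$ be the $n\times2$ matrix with rows $(t^s\cos\omega t,\ t^s\sin\omega t)$. As in PP18 and PP19, for a proper subspace $\mathcal L$ of $\mathbb R^n$ let $\rho(\omega,\mathcal L)$ be the least integer $s\ge0$ with $\operatorname{span}E_{n,s}(\omega)\not\subseteq\mathcal L$. Define
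$$\theta=\min\left\{\frac{\rho(\gamma,\mathfrak M_0^{lin})}{\rho(\gamma,\mathfrak M)}:\ \gamma\in[0,\pi],\ \rho(\gamma,\mathfrak M)>0\right\}\in[0,1],$$
with $\theta=1$ if this finite set is empty. We use the convention $0^0=1$.

**Theorem 3.4.** *Let $\mathfrak F_{\rm AR(2)}\subseteq\mathfrak F\subseteq\mathfrak F_{\rm all}$. There are positive constants $c_0,K_0$, depending only on $X$ and $R$, such that*
$$c_0B^{1-\theta}\sigma^\theta\le\Psi(B,\sigma)\le K_0B^{1-\theta}\sigma^\theta\qquad(0<\sigma\le B).$$
*Part 1 of Theorem 3.1 holds with $\Psi$ replaced throughout by the upper bound, that is, for the rejection region*
$$\|Hy-r\|>10\alpha^{-3/2}K_0\,\|y-\mu_*\|^{1-\theta}\,\|\Pi y\|^\theta .$$
*If $\mathfrak F\supseteq\mathfrak F^{ext}_{\rm AR(2)}$, Part 2 holds for $\sigma\le B$ with $\Psi$ replaced by the lower bound.*

**Remark 3.5.** (i) The hypothesis on the design in Theorem 3.10 of PP19 says exactly that $\theta<1$, while (O1) says that $\theta=0$. The cases that PP19 adds to (O1) are thus exactly those with a fractional exponent.

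(ii) Let the regressors be $1,t,\dots,t^{k-1}$, and let $t^j$ be the lowest power whose coefficient enters the hypothesis. Then $\theta=j/k$. [Indeed $\rho(0,\mathfrak M)=k$ and $\rho(0,\mathfrak M_0^{lin})=j$. For $\gamma\in(0,\pi]$ the $k$-th difference of $e^{\iota\gamma t}$ is nonzero, so $\rho(\gamma,\mathfrak M)=0$.]

## 4 Optimal tests for deterministic trends

From now on $y_t=\sum_{i=0}^{k-1}\beta_it^i+u_t$ for $t=1,\dots,n$, with $k\ge2$ fixed. In the Gaussian case we write $E_{\beta,\sigma,f}$ for $E_{X\beta,\sigma^2\Sigma(f)}$.

### 4.1 The linear trend

Let $k=2$ and $n\ge3$, and test $\beta_1=0$. [To test $\beta_1=r$, first subtract $rt$ from $y_t$.] Take weights $w_t\propto t(t-1)(n-t)(n+1-t)$ with $\sum_{t=2}^{n-1}w_t=1$, and put $z_i=\sum_{t=2}^{n-1}w_ty_{t+i}$ for $i=-1,0,1$. Define level, slope and curvature statistics by
$$M=\frac{z_{-1}+2z_0+z_1}{4},\qquad S=\frac{z_1-z_{-1}}2,\qquad Q=z_{-1}-2z_0+z_1 .$$
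The critical value is determined by the function
$$\psi(C)=\sup_{\nu\in\mathbb R}\Pr\big(G_1^2>C^2|G_2(G_2+\nu)|\big),\qquad C>0.$$

**Lemma 4.1.** *The function $\psi$ is continuous and strictly decreasing. The equation $\psi(C_\alpha)=\alpha$ has a unique solution, and $\cot(\pi\alpha/2)\le C_\alpha\le\sqrt2\cot(\pi\alpha/2)$.*

Let $\varphi_n^*$ be the test that rejects when
$$S^2>C_\alpha^2\,|MQ|.$$

**Theorem 4.2.**

1. *For every $n\ge3$ and every $\mathfrak F$ with $\mathfrak F_{\rm AR(2)}\subseteq\mathfrak F\subseteq\mathfrak F_{\rm all}$, the size of $\varphi_n^*$ over $\mathfrak F$ equals $\alpha$.*

2. *For fixed $\sigma$ and $\beta$ with $\beta_1\ne0$, we have $\inf_{f\in\mathfrak F_{\rm all}}E_{\beta,\sigma,f}\varphi_n^*\to1$.*

3. *Let $f$ be continuous and positive at zero, and put $\tau^2=2\pi\sigma^2f(0)$. For $\beta_0\ne0$ and $h\in\mathbb R$,*
$$E_{(\beta_0,hn^{-5/4}),\sigma,f}\,\varphi_n^*\ \to\ p^*(\beta_0,h):=2\Phi\left(\frac{h^2}{\sqrt{720}\,C_\alpha^2\,\tau|\beta_0|}\right)-1 .$$

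For large $|h|$ the limiting type II error thus decays exponentially in $h^4/\beta_0^2$. The next theorem shows that the constant in this exponent is optimal. Its criterion is unaffected by a shift of the intercept, so it does not favor the origin used by $\varphi_n^*$.

**Theorem 4.3.** *Fix $\sigma>0$ and an $f\in\mathfrak F_{\rm all}$ that is continuous at zero and bounded away from zero. Let $\varphi_n$ be any tests of $\beta_1=0$ with size at most $\alpha$ over $\mathfrak F(f)$, and put*
$$p(\beta_0,h)=\liminf_{n\to\infty}E_{(\beta_0,hn^{-5/4}),\sigma,f}\,\varphi_n .$$
*Then*
$$\liminf_{|\beta_0|\to\infty}\ \liminf_{|h|\to\infty}\ \frac{\beta_0^2}{h^4}\log\frac1{1-p(\beta_0,h)}\ \le\ \frac1{1440\,C_\alpha^4\,\tau^2}.\tag{4}$$
*Equality holds for $\varphi_n^*$. In particular, there is no $c>1$ such that $p(\beta_0,h)\ge p^*(\beta_0,ch)$ for all $\beta_0\ne0$ and all $h$.*

**Remark 4.4.** (i) The competitors in Theorem 4.3 may be tailored to $\sigma$ and $f$, whereas $\varphi_n^*$ has no tuning parameter. For white noise they need to control size only over $\mathfrak F^{ext}_{\rm AR(2)}$. In the sense of (4), that small model is already as difficult as $\mathfrak F_{\rm all}$.

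(ii) The test $\varphi_n^*$ is scale invariant but not location invariant. Any number chosen before seeing the data may be subtracted from all observations. A poor choice reduces power and leaves the size unchanged. The size guarantee does not cover centering at the sample mean.

(iii) The cost of size control is substantial. The limiting power $p^*$ is below $\alpha$ for small $|h|$, and $12.7<C_{0.05}<18$. Theorem 4.3 shows that the constant $C_\alpha$ is a feature of the testing problem itself.

### 4.2 Polynomial trends

Fix $1\le j<k$ and $r\in\mathbb R$. Given tests $\varphi_n$ of $\beta_j=r$ and numbers $\delta_n>0$, we say that the tests *fail at distance $\delta_n$ under $(\sigma,f)$* if, for Lebesgue-almost every $(\beta_i)_{i\ne j}\in\mathbb R^{k-1}$,
$$\liminf_{n\to\infty}\ \inf_{\beta_j:\,|\beta_j-r|\ge\delta_n}E_{\beta,\sigma,f}\,\varphi_n\le\alpha .$$
We state the positive results for confidence intervals, which yield tests in the usual way. Let $v_n$ be the standard deviation of the average of $\lfloor n/(k+1)\rfloor$ consecutive errors.

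**Theorem 4.5.**

1. *For every $n>k$ there is a confidence interval for $\beta_j$ whose coverage is at least $1-\alpha$ for all $\beta$, $\sigma$ and $f\in\mathfrak F_{\rm all}$, and whose expected length is at most*
$$K(k)\,\alpha^{-3/2}\,n^{-j}\,(|\beta_0|+v_n)^{1-j/k}\,v_n^{j/k}.$$
*For fixed $\beta_0$, $\sigma$ and $f$, with $f$ bounded near zero, this is $O(n^{-j-j/(2k)})$.*

2. *Let $f$ be bounded away from zero, $\sigma>0$ and $\delta_n=o(n^{-j-j/(2k)})$. Any tests of size at most $\alpha$ over $\mathfrak F(f)$ fail at distance $\delta_n$ under $(\sigma,f)$.*

### 4.3 Errors that are not Gaussian

Consistency remains possible if size must be controlled under all strictly stationary errors, but the rate changes. Let $\hat\beta$ be the least squares estimator and $\hat\sigma^2=\|\Pi y\|^2/n$.

**Theorem 4.6.**

1. *There is $K=K(k,\alpha)$ such that, for $n\ge4k/\alpha$, every $\beta$ and every strictly stationary process $(u_t)_{t\in\mathbb Z}$,*
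$$\Pr\big(|\hat\beta_j-\beta_j|\le Kn^{-j}(|\hat\beta_0|+\hat\sigma)\text{ for }j=1,\dots,k-1\big)\ge1-\alpha.$$
*If $Eu_t^2<\infty$, the interval for $\beta_j$ has expected length $O(n^{-j})$.*

2. *Let $1\le j<k$ and $\delta_n=o(n^{-j})$. Any tests of $\beta_j=r$ with size at most $\alpha$ under all strictly stationary errors with mean zero and finite variance fail at distance $\delta_n$ under every $(\sigma,f)$.*

## Appendix A: Proofs and auxiliary results for Section 3

For a random vector $Z$ write $\operatorname{sd}(Z)=(\operatorname{tr}\operatorname{Cov}Z)^{1/2}$.

**Lemma A.1.** *(a) If $Z$ is Gaussian with arbitrary mean, then $\Pr(\|Z\|<x\operatorname{sd}(Z))\le\sqrt e\,x$ for $x>0$.*

*(b) Let $Z_0,Z_1,Z_2$ be Gaussian vectors with $EZ_1=0$. Let $F:[0,\infty)^2\to[0,\infty)$ be Borel, nondecreasing in each argument and positively homogeneous of degree one. If $\operatorname{sd}(Z_1)\le F(\operatorname{sd}(Z_0),\operatorname{sd}(Z_2))$, then*
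$$\Pr\big(\|Z_1\|>10\alpha^{-3/2}F(\|Z_0\|,\|Z_2\|)\big)\le\alpha.$$

**Proof:** (a) We may assume $s=\operatorname{sd}(Z)>0$. If $l_i$ are the eigenvalues of $\operatorname{Cov}Z$ and $\lambda>0$, Gaussian integration gives
$$Ee^{-\lambda\|Z\|^2}\le\prod_i(1+2\lambda l_i)^{-1/2}\le(1+2\lambda s^2)^{-1/2}.$$
Apply Markov's inequality with $\lambda=1/(2x^2s^2)$.

(b) Put $x=\alpha/(4\sqrt e)$. By (a), outside an event of probability at most $\alpha/2$ we have $\|Z_i\|\ge x\operatorname{sd}(Z_i)$ for $i=0,2$. In that case $F(\|Z_0\|,\|Z_2\|)\ge x\operatorname{sd}(Z_1)$. Since $10\alpha^{-3/2}x>(2/\alpha)^{1/2}$, Chebyshev's inequality bounds the remaining probability by $\alpha/2$. ∎

**Proof of Theorem 3.1:** 1. For the size, apply Lemma A.1(b) with $F=\Psi$, $Z_0=\mathbf Y-\mu_*$, $Z_1=H\mathbf Y-r$ and $Z_2=\Pi\mathbf Y$.

For the power, put $l=(2n/\varepsilon)^{1/2}$. We have $\operatorname{sd}(\mathbf U)=\sigma\sqrt n$ and
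$$\operatorname{sd}(H\mathbf U)\le\Psi(\sigma\sqrt n,\sigma\sqrt n)\le\sqrt n\,\Psi(B,\sigma).$$
So with probability at least $1-\varepsilon$ both $\|\mathbf U\|\le l\sigma$ and $\|H\mathbf U\|\le l\Psi(B,\sigma)$. On this event the left side of (3) is at least $(K-l)\Psi(B,\sigma)$, and the right side is at most $10\alpha^{-3/2}(1+l)\Psi(B,\sigma)$. Take $K=11\alpha^{-3/2}(1+l)$.

2\. Put $\eta=\varepsilon/4$. Choose $\Gamma\in\mathcal K$ with $s_0(\Gamma)\le\eta B$, $s_2(\Gamma)\le\eta\sigma$ and $s_1(\Gamma)=\eta\Psi(B,\sigma)$. Let $Z\sim N(0,\Gamma)$ and $\mu=\mu_*+(I_n-\Pi)Z\in\mathfrak M$.

By noise-stability and (1), the mean of $E_{\mu_*+Z,\sigma^2I_n}\varphi$ is at most $\alpha$. The total variation distance between $N(\mu_*+Z,\sigma^2I_n)$ and $N(\mu,\sigma^2I_n)$ is at most $\|\Pi Z\|/\sigma$. Hence the mean of $E_{\mu,\sigma^2I_n}\varphi$ is at most $\alpha+\eta$.

Moreover, $\|\mu-\mu_*\|\le\|Z\|$ and $H\mu-r=HZ$. By Chebyshev's inequality and Lemma A.1(a), $\mu$ lies in $\mathfrak A(B,\eta^2\Psi(B,\sigma))$ with probability at least $1-\eta^2-\sqrt e\,\eta>1-2\eta$. This set is therefore nonempty, and the infimum of the power over it is at most $\alpha+3\eta<\alpha+\varepsilon$. ∎

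**Proof of Lemma 3.2:** We have $\Psi(1,0)>0$ exactly when some $\Gamma\in\mathcal K$ has its column space in $\mathfrak M$ but not in $\mathfrak M_0^{lin}$. Such a matrix is nonzero and singular. The elements of $\mathcal K$ with trace $n$ form the closure of $\mathfrak C$, so rescaling gives the first claim.

By homogeneity, $\sup_B\Psi(B,1)<\infty$ exactly when $s_1/s_2$ is bounded on $\mathfrak C$. This ratio is unchanged when $\Sigma$ is replaced by $P\Sigma P/\|P\Sigma P\|$, because $HP=H$ and $\Pi P=\Pi$. On the compact set $\mathcal D$ the continuous functions $s_1$ and $s_2$ have no common zero, since $\ker H\cap\ker\Pi=\mathfrak M_0^{lin}$. The ratio is therefore unbounded exactly when $s_2$ vanishes at some element of $\mathcal D$, that is, when some element has its column space in $\mathfrak M$. Such an element has rank at most $k-\dim\mathfrak M_0^{lin}<n-\dim\mathfrak M_0^{lin}$, so this condition is (O2). ∎

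**Proof of Corollary 3.3:** If (O1) fails, upper semicontinuity gives $\Psi(B,\sigma)\downarrow\Psi(B,0)=0$ as $\sigma\downarrow0$. Part 1 of Theorem 3.1, with $B=\|\mu-\mu_*\|$ and arbitrary $\varepsilon$, shows that (3) is small-noise consistent.

For the other claims, note that noise-stability puts $I_n$ in the closure of $\mathfrak C$. Small-noise consistency thus implies $E_{\mu,\sigma^2I_n}\varphi\to1$ for $\mu\in\mathfrak M\setminus\mathfrak M_0$.

If (O1) holds, choose $\Gamma\in\mathcal K$ with $s_2(\Gamma)=0<s_1(\Gamma)$, and let $Z\sim N(0,\Gamma)$. Then $\mu_*+Z\in\mathfrak M\setminus\mathfrak M_0$ almost surely. By (1) the mean of $E_{\mu_*+Z,\sigma^2I_n}\varphi$ is at most $\alpha$ for every $\sigma$. Dominated convergence rules out small-noise consistency.

Finally, if $q=1$ and $\varphi$ is invariant, $E_{\mu,\sigma^2I_n}\varphi$ is a function of $|H\mu-r|/\sigma$ alone. Under (O2), apply Part 2 of Theorem 3.1 with $\sigma=1$, $\varepsilon<1-\alpha$ and $B\to\infty$. It shows that this function does not tend to one at infinity. ∎

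**Proof of Theorem 3.4:** Let $x(\omega)=(e^{\iota\omega t})_{t=1}^n$. The real and imaginary parts of its $s$-th derivative span $\operatorname{span}E_{n,s}(\omega)$. So for a nonzero real matrix $A$, the integer $\rho(\gamma,\ker A)$ is the order of the zero of $Ax(\cdot)$ at $\gamma$. This analytic function is not identically zero, and hence has finitely many zeros in $[0,\pi]$.

Apply this to $\Pi$ and to the matrix obtained by stacking $H$ and $\Pi$. At $\gamma$, the function $\Pi x$ vanishes to order exactly $\rho_1=\rho(\gamma,\mathfrak M)$. The function $Hx$ vanishes to order at least $\rho_0=\rho(\gamma,\mathfrak M_0^{lin})$, and exactly $\rho_0$ if $\rho_0<\rho_1$. Since $\rho_0\ge\theta\rho_1$ at every $\gamma$, compactness gives a finite $K_0$ with
$$\|Hx(\omega)\|\le K_0\,n^{(1-\theta)/2}\|\Pi x(\omega)\|^\theta\quad\text{for all }\omega.$$
By Jensen's inequality,
$$s_1(\Sigma(f))^2=\int\|Hx\|^2f\le K_0^2\,n^{1-\theta}\Big(\int\|\Pi x\|^2f\Big)^{\theta}.$$
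Thus $s_1\le K_0s_0^{1-\theta}s_2^\theta$ at every $\Sigma(f)$, and by homogeneity and continuity on all of $\mathcal K$. This gives the upper bound. It also gives the claim about Part 1 of Theorem 3.1, whose proof uses only monotonicity, homogeneity, positivity and the inequality $s_1\le\Psi(s_0,s_2)$.

For the lower bound with $\theta=1$, use $\Gamma=\sigma^2I_n/n$. If $\theta<1$, take $\gamma$ with $\rho_0/\rho_1=\theta$. There are $c,K,\delta>0$ with $K\delta^{\rho_1}\le\sqrt n$ such that, for $|\omega-\gamma|\le\delta$,
$$\|Hx(\omega)\|\ge c|\omega-\gamma|^{\rho_0},\qquad\|\Pi x(\omega)\|\le K|\omega-\gamma|^{\rho_1}.$$
Put $\omega=\gamma+\delta(\sigma/B)^{1/\rho_1}$ and $\Gamma=B^2\Gamma(\omega)/n$, which lies in $\mathcal K$ by (2). Then $s_0(\Gamma)=B$, $s_2(\Gamma)\le\sigma$ and $s_1(\Gamma)\ge c\delta^{\rho_0}n^{-1/2}B^{1-\theta}\sigma^\theta$.

The last claim follows by applying Part 2 of Theorem 3.1 to the submodel $\mathfrak F^{ext}_{\rm AR(2)}$. ∎

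## Appendix B: Proofs and auxiliary results for Section 4.1

**Proof of Lemma 4.1:** The probability in the definition of $\psi$ equals $E[2\Phi(-C|G_2(G_2+\nu)|^{1/2})]$. It is Lipschitz in $\log C$, uniformly in $\nu$, so $\psi$ is continuous. It is continuous in $\nu$ and tends to zero as $|\nu|\to\infty$, so the supremum is attained. As it is strictly decreasing in $C$, so is $\psi$.

With $b=\nu^2/4$, the set $\{x:|x(x+\nu)|<s^2\}$ has Lebesgue measure
$$2\Big(\sqrt{b+s^2}-\sqrt{(b-s^2)_+}\Big)\le2\sqrt2\,s .$$
Among sets of given measure, a centered interval has the largest normal probability. Conditioning on $G_1$ therefore gives $\psi(C)\le\Pr(|G_2|<\sqrt2|G_1|/C)$. Taking $\nu=0$ gives $\psi(C)\ge\Pr(|G_2|<|G_1|/C)$. Hence
$$\tfrac2\pi\arctan(1/C)\le\psi(C)\le\tfrac2\pi\arctan(\sqrt2/C),$$
which implies the remaining claims. ∎

Put $\bar t=(n+1)/2$ and $g_t=(t-\bar t)^2-(n^2-1)/12$. The vector $g=(g_t)_{t=1}^n$ is the monic quadratic orthogonal to $1$ and $t$, and $\|g\|^2=n(n^2-1)(n^2-4)/180$. For a vector $y$ write $\tilde y(\omega)=\sum_ty_te^{\iota\omega t}$.

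**Lemma B.1.** *(a) $Q=2g'y/\|g\|^2$.*

*(b) If $F$ is integrable on $[-\pi,\pi]$ and continuous at zero, then $\|g\|^{-2}\int|\tilde g|^2F\to2\pi F(0)$.*

**Proof:** (a) The quartic defining $w_t$ vanishes at $t=0,1,n,n+1$. For all $1\le t\le n$, the coefficient of $y_t$ in $Q$ is therefore the second difference of this quartic, a quadratic in $t$. Also $Q=0$ for $y_t=1$ and for $y_t=t$, and $Q=2$ for $y_t=t^2$. These properties determine the coefficients.

(b) Summation by parts gives $|\tilde g(\omega)|\le Kn^2/|\omega|$ with an absolute constant $K$. So $|\tilde g|^2/(2\pi\|g\|^2)$ is a probability density that tends to zero uniformly outside every neighborhood of zero. ∎

**Proof of Theorem 4.2:** By symmetry of the weights, $EM=\beta_0+\beta_1\bar t$, $ES=\beta_1$ and $EQ=0$. By stationarity, $\operatorname{Cov}(z_i,z_l)=c_{|i-l|}$ for some $c_0,c_1,c_2$. It follows that $S$ is uncorrelated with $(M,Q)$, and that
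$$\operatorname{Var}S=\frac{c_0-c_2}2=-\operatorname{Cov}(M,Q).\tag{5}$$

1\. Let $\beta_1=0$. Write $S=\sigma_SG_1$ and $Q=\sigma_QG_2$, where $\sigma_S,\sigma_Q>0$ because $\Sigma(f)$ is positive definite. By (5), $M=-(\sigma_S^2/\sigma_Q)(G_2+V)$ for a Gaussian variable $V$ that is independent of $(G_1,G_2)$. Hence
$$\frac{S^2}{|MQ|}=\frac{G_1^2}{|G_2(G_2+V)|}.$$
Conditioning on $V$ shows that the rejection probability is at most $\psi(C_\alpha)=\alpha$.

For the reverse inequality, choose $\xi\in(0,\pi)$ so small that $a=|\tilde w(\xi)|>0$. Under the covariance $\Gamma(\xi)$, the $z_i$ are jointly distributed as $\beta_0+a(G_2\cos i\xi+G_1\sin i\xi)$. Then
$$M=\beta_0+aG_2\cos^2(\xi/2),\qquad S=aG_1\sin\xi,\qquad Q=-4aG_2\sin^2(\xi/2).$$
The rejection probability is the one in the definition of $\psi(C_\alpha)$, with $\nu=\beta_0/(a\cos^2(\xi/2))$. Every real $\nu$ arises in this way. The rejection region is open, so (2) and the portmanteau theorem show that the size over $\mathfrak F_{\rm AR(2)}$ is at least $\alpha$.

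2\. Uniformly in $f$, we have $\operatorname{sd}(M)\le\sigma$ and $\operatorname{sd}(Q)\le2\sigma\sum_t|g_t|/\|g\|^2=O(n^{-2})$. By (5), $\operatorname{Var}S=O(n^{-2})$. So $S\to\beta_1\ne0$ and $MQ\to0$ in probability, uniformly in $f$.

3\. By Lemma B.1, $n^{5/2}Q$ converges in distribution to $N(0,720\tau^2)$. Since $|\tilde w|\le1$ and $\int|\tilde w|^2=2\pi\|w\|^2\to0$, dominated convergence gives $\operatorname{Var}M\le\sigma^2\int|\tilde w|^2f\to0$. Hence $M\to\beta_0$ in probability. By (5), $\operatorname{Var}S=o(n^{-5/2})$, so $n^{5/4}S\to h$ in probability. Slutsky's theorem gives the limit. ∎

**Proof of Theorem 4.3:** Put $\kappa=1/(\sqrt{720}\,\tau)$, so that the right side of (4) is $\kappa^2/(2C_\alpha^4)$. Let $p_n(\beta_0,h)$ be the power of $\varphi_n$ at $(\beta_0,hn^{-5/4})$.

*Step 1.* We show that for all $a,\lambda>0$ and $\nu\in\mathbb R$,
$$E\,\Phi\Big(\Phi^{-1}\big(p(a(G_2+\nu),\,a\lambda G_1)\big)-\kappa a\lambda^2|G_2|\Big)\le\alpha.\tag{6}$$
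Let $\xi=\lambda n^{-5/4}$, let $\mathbf U\sim N(0,\sigma^2\Sigma(f))$ be independent of $(G_1,G_2)$, and put
$$Y_t=a\nu+aG_2\cos\xi(t-\bar t)+aG_1\sin\xi(t-\bar t)+u_t .$$
This vector has constant mean and covariance $\sigma^2\Sigma(f)+a^2\Gamma(\xi)$. By (1) and (2), $E\varphi_n(Y)\le\alpha$. A Taylor expansion gives
$$Y_t=a(G_{2,n}+\nu)+a\lambda G_1n^{-5/4}\,t-\tfrac12aG_2\xi^2g_t+u_t+r_t,$$
where
$$G_{2,n}=\Big(1-\frac{\xi^2(n^2-1)}{24}\Big)G_2-\xi\bar t\,G_1,\qquad|r_t|\le a(|G_1|+|G_2|)(n\xi)^3 .$$
The expected Euclidean norm of $(r_t)$ is $O(n^{-1/4})$, and $\Sigma(f)\ge2\pi(\inf f)I_n$. Deleting $r_t$ therefore changes $E\varphi_n(Y)$ by $o(1)$.

Next we bound the effect of the term in $g_t$. Parseval's identity and the Cauchy–Schwarz inequality give, for every $y\in\mathbb R^n$,
$$(g'y)^2\le(2\pi)^{-2}\Big(\int|\tilde g|^2/f\Big)\,y'\Sigma(f)y.$$
Take $y=\Sigma(f)^{-1}g$ and apply Lemma B.1(b) to $1/f$. This yields
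$$g'(\sigma^2\Sigma(f))^{-1}g\le(1+o(1))\frac{n^5}{180\,\tau^2}.$$
So the Mahalanobis length of $\frac12aG_2\xi^2g$ is at most $\kappa_na\lambda^2|G_2|$, for nonrandom $\kappa_n\to\kappa$.

By the Neyman–Pearson lemma, a test with expectation $x$ under a Gaussian law has expectation at least $\Phi(\Phi^{-1}(x)-d)$ after a shift of Mahalanobis length $d$. Applying this conditionally on $(G_1,G_2)$ gives
$$E\,\Phi\Big(\Phi^{-1}\big(p_n(a(G_{2,n}+\nu),\,a\lambda G_1)\big)-\kappa_na\lambda^2|G_2|\Big)\le\alpha+o(1).$$
Now use $(G_1,G_{2,n})$ as the variables of integration, so that the arguments of $p_n$ no longer depend on $n$. This linear change of variables converges to the identity, because $n\xi\to0$. The function $(x,d)\mapsto\Phi(\Phi^{-1}(x)-d)$ is continuous on $[0,1]\times\mathbb R$ and increasing in $x$. Fatou's lemma gives (6).

*Step 2.* Suppose (4) fails. Then its left side exceeds $\kappa^2/(2C^4)$ for some $0<C<C_\alpha$. Recall that $\Phi^{-1}(x)\sim(2\log(1/(1-x)))^{1/2}$ as $x\uparrow1$. Hence there is $B>0$ such that, for every $|\beta_0|>B$,
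$$\Phi^{-1}(p(\beta_0,h))\ge\frac{\kappa h^2}{C^2|\beta_0|}$$
for all sufficiently large $|h|$, where the threshold may depend on $\beta_0$. Consider the event
$$A=\big\{a|G_2+\nu|>B,\ \ G_1^2>C^2|G_2(G_2+\nu)|\big\}.$$
At each point of $A$, the argument of $\Phi$ in (6) is, for large $\lambda$, at least
$$\kappa a\lambda^2\Big(\frac{G_1^2}{C^2|G_2+\nu|}-|G_2|\Big),$$
which tends to infinity with $\lambda$. By Fatou's lemma, $\Pr(A)\le\alpha$. Let $a\to\infty$ and take the supremum over $\nu$. This gives $\psi(C)\le\alpha$, which contradicts Lemma 4.1.

The same normal tail relation gives equality in (4) for $p^*$. Replacing $h$ by $ch$ in $p^*$ multiplies the left side of (4) by $c^4$, which proves the last claim. ∎

## Appendix C: Proofs and auxiliary results for Sections 4.2 and 4.3

In this appendix $K$ denotes constants that depend only on $k$. Write $b=(\beta_i)_{i\ne j}$ and $\pi_n(\beta_j,b)=E_{\beta,\sigma,f}\varphi_n$.

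**Lemma C.1.** *Suppose that for every $a>0$ there are random vectors $(\zeta_n,\eta_n)\in\mathbb R\times\mathbb R^{k-1}$ with*
$$E\|\eta_n\|\le Ka,\qquad\Pr(|\zeta_n|\ge\delta_n)\to1,\qquad\limsup_n\,\sup_b\,E\pi_n(r+\zeta_n,b+\eta_n)\le\alpha.$$
*Then the tests fail at distance $\delta_n$ under $(\sigma,f)$.*

**Proof:** The function $b\mapsto\inf_{|\beta_j-r|\ge\delta_n}\pi_n(\beta_j,b)$ is an infimum of continuous functions, and hence Borel. Suppose the conclusion is false. Then there are $\varepsilon\in(0,1-\alpha]$, an integer $n_0$ and a bounded Borel set $A$ of positive measure on which this function is at least $\alpha+\varepsilon$ for all $n\ge n_0$.

Let $b$ be uniform on $A$ and independent of $(\zeta_n,\eta_n)$. Continuity of translation in $L^1$ gives $\Pr(b+\eta\notin A)\to0$ as the nonrandom vector $\eta$ tends to zero. By Markov's inequality we can thus choose $a$ so small that $\Pr(b+\eta_n\notin A)\le\varepsilon/2$ for all $n$. Then
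$$E\pi_n(r+\zeta_n,b+\eta_n)\ge(\alpha+\varepsilon)(1-\varepsilon/2-o(1))\ge\alpha+\varepsilon/2-o(1),$$
a contradiction. ∎

**Proof of Theorem 4.5:** 1. Let $m=\lfloor n/(k+1)\rfloor$, and let $\bar y_1,\dots,\bar y_{k+1}$ be the averages over the first $k+1$ consecutive blocks of length $m$. The average of $t^i$ over block $l$ is $m^iP_i(l)$, where
$$P_i(x)=\frac1m\sum_{s=0}^{m-1}(x-s/m)^i .$$
This polynomial is monic of degree $i$, and for $i<k$ its coefficients are bounded by $K$. Define $T_0,\dots,T_{k-1}$ by the equations $\bar y_l=\sum_{i<k}T_iP_i(l)$, $l=1,\dots,k$. Then $ET_i=m^i\beta_i$.

For $0\le i\le k$, let $D_i$ be the $i$-th forward difference of $(\bar y_l)$ at $l=1$, and put $d_i=\operatorname{sd}(D_i)$. Then $ED_k=0$ and $d_0=v_n$. The vector $(D_i)_{i<k}$ is obtained from $(T_i)_{i<k}$ by an upper triangular matrix with diagonal entries $i!$ and all entries bounded by $K$. Its inverse is also upper triangular with bounded entries. Consequently
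$$\operatorname{sd}(T_i)\le K\sum_{l=i}^{k-1}d_l,\qquad d_0\le\operatorname{sd}(T_0)+K\sum_{l=1}^{k-1}d_l .\tag{7}$$

The block averages of the errors are stationary, with spectral measure $F$, say. So $d_i^2=\int|1-e^{\iota\omega}|^{2i}dF$. This gives $d_{i+1}\le2d_i$ and, by Hölder's inequality,
$$d_i\le d_0^{1-i/k}d_k^{i/k}.\tag{8}$$

Put $Z_0=(T_0,D_k)'$ and $s=\operatorname{sd}(Z_0)$. By (7) and (8), $d_0\le s+Kd_0^{1-1/k}s^{1/k}$, which forces $d_0\le\max\{2,(2K)^k\}s$. Using (7) and (8) again, we get $\operatorname{sd}(T_j)\le K_1s^{1-j/k}d_k^{j/k}$ with $K_1=K_1(k)$. By Lemma A.1(b), with $Z_1=T_j-m^j\beta_j$ and $Z_2=D_k$, the interval
$$m^{-j}\Big(T_j\pm10\alpha^{-3/2}K_1\|Z_0\|^{1-j/k}|D_k|^{j/k}\Big)$$
has coverage at least $1-\alpha$.

We have $E\|Z_0\|\le|\beta_0|+Kv_n$, $E|D_k|\le2^kv_n$ and $m\ge n/(2k+2)$. Hölder's inequality gives the bound on the expected length. If $f$ is bounded near zero, then
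$$v_n^2=\frac{\sigma^2}{m^2}\int\frac{\sin^2(m\omega/2)}{\sin^2(\omega/2)}f(\omega)\,d\omega=O(1/n).$$

2\. Choose $\xi_n\in(0,1]$ with $\delta_n=o(\xi_n^j)$ and $\xi_n=o(n^{-1-1/(2k)})$. Add the independent process $a(G_2\cos\xi_nt+G_1\sin\xi_nt)$ to errors with covariance $\sigma^2\Sigma(f)$. By (1) and (2), the resulting rejection probability is at most $\alpha$ when $\beta_j=r$, for every $b$.

The added process differs from its Taylor polynomial of degree $k-1$ at $t=0$ by a vector of expected norm at most $2a\sqrt n(n\xi_n)^k=o(1)$. Since $\inf f>0$, replacing it by that polynomial changes the rejection probability by $o(1)$, uniformly in $b$.

The coefficient of $t^i$ in the polynomial is $a\xi_n^i/i!$ times one of $\pm G_1,\pm G_2$. Let $\zeta_n$ be the coefficient of $t^j$, and let $\eta_n$ collect the others. Lemma C.1 applies. ∎

**Proof of Theorem 4.6:** 1. For a finite set $I$ write $\|x\|_I^2=|I|^{-1}\sum_{t\in I}x_t^2$. Let $I\subset[0,2n]$ consist of at least $n/2$ consecutive integers. For every polynomial $P(t)=\sum_{i<k}c_it^i$,
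$$\max_in^i|c_i|+\sup_{[0,2n]}|P|\le K\|P\|_I.\tag{9}$$
To see this, put $l=\lfloor|I|/k\rfloor\ge|I|/(2k)$. The set $I$ contains $l$ disjoint arithmetic progressions with $k$ terms and step $l$. On one of them the sum of the values of $P^2$ is at most $2k\|P\|_I^2$. Lagrange interpolation in the variable $t/n$, with nodes at least $1/(4k)$ apart, gives (9). We keep this $K$ fixed in the rest of Part 1.

The sequence $x_t=\beta_0+u_t$ is strictly stationary. Let $P_s$ be the least squares polynomial of degree less than $k$ fitted to it on $I_s=\{s+1,\dots,s+n\}$. Put $N_s=\|P_s\|_{I_s}$ and $e_s=\|x-P_s\|_{I_s}$. For a constant $\eta>0$ to be chosen, define
$$A_s=\{|P_s(s)|+e_s<\eta N_s\}.$$
By stationarity all $A_s$ have the same probability. Also $e_0=\hat\sigma$ and
$$P_0(t)=\hat\beta_0+\sum_{i\ge1}(\hat\beta_i-\beta_i)t^i .$$
By (9), the asserted inequalities hold outside $A_0$, with constant $K/\eta$. It remains to choose $\eta=\eta(k,\alpha)$ so that $\Pr(A_0)\le\alpha$.

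Suppose $A_0$ and $A_s$ both occur, where $0\le s\le n/2$. Then $N_0>0$. Put $\Delta=\sup_{[0,2n]}|P_0-P_s|$. Applying (9) on $I_0\cap I_s$ and on $I_0$ gives
$$\Delta\le\sqrt2K(e_0+e_s)\le\sqrt2K\eta(N_0+N_s),\qquad N_s\le KN_0+\Delta .$$
If $\sqrt2K\eta\le1/2$, these imply $\Delta\le2\sqrt2K(1+K)\eta N_0$ and $N_s\le(2K+1)N_0$. Hence, for some $K_2=K_2(k)$,
$$|P_0(s)|\le\eta N_s+\Delta\le K_2\eta N_0.\tag{10}$$

Put $\delta=\alpha/(4k)$ and $L=(k-1)\lceil\delta n\rceil$. Decrease $\eta$ so that also $k\delta^{1-k}K_2\eta<1$. If more than $L$ integers $s\in[0,n/2]$ satisfied (10), we could select $k$ of them at mutual distances at least $\delta n$. Lagrange interpolation would then give
$$N_0\le\sup_{[0,n]}|P_0|\le k\delta^{1-k}K_2\eta N_0<N_0,$$
which is impossible.

So if $A_0$ occurs, at most $L$ of the events $A_0,\dots,A_{\lfloor n/2\rfloor}$ occur. This is a statement about individual sample paths. Shifting time to the first of these events that occurs shows that the bound $L$ holds on every path. Taking expectations,
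$$\Pr(A_0)\le\frac{L}{n/2}\le2(k-1)\Big(\delta+\frac1n\Big)\le\alpha.$$

For the length, (9) applied to $P_0-\beta_0$ gives $|\hat\beta_0|+\hat\sigma\le|\beta_0|+(K+1)\|u\|_{I_0}$. The right side has bounded expectation if $Eu_t^2<\infty$.

2\. Choose integers $N=N_n>n$ with $n/N\to0$ and $\delta_nN^j\to0$. Let $J$ be uniform on $\{0,\dots,N-1\}$ and independent of the Gaussian errors. Add to these errors the bounded, strictly stationary process
$$V_t=a\Big(\frac{(t+J)\bmod N}{N}\Big)^j .$$
Its mean can be moved into the intercept, which the null hypothesis does not restrict. So the rejection probability is at most $\alpha$ when $\beta_j=r$, for every $b$.

With probability $1-n/N$, the process $V_t$ equals the polynomial $a((t+J)/N)^j$ for all $1\le t\le n$. The coefficient of $t^j$ in this polynomial is $\zeta_n=aN^{-j}$, which eventually exceeds $\delta_n$. The vector $\eta_n$ of its other coefficients has norm at most $2^ja$. Lemma C.1 applies. ∎

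## References

Abbott, J. H. and Rosenblatt, J. I. (1962). Two stage estimation with one observation on the first stage. *Annals of the Institute of Statistical Mathematics* 14, 229–235.

Bunzel, H. and Vogelsang, T. J. (2005). Powerful trend function tests that are robust to strong serial correlation, with an application to the Prebisch–Singer hypothesis. *Journal of Business & Economic Statistics* 23, 381–394.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Dufour, J.-M. (1990). Exact tests and confidence sets in linear regressions with autocorrelated errors. *Econometrica* 58, 475–494.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65, 1365–1387.

Dufour, J.-M. and Neifar, M. (2004). Méthodes d'inférence exactes pour un modèle de régression avec erreurs AR(2) gaussiennes. *L'Actualité économique* 80, 593–618.

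Hardy, G. H., Littlewood, J. E. and Pólya, G. (1934). *Inequalities*. Cambridge University Press.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* 1, 277–330.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* 70, 1035–1065.

Pötscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. *Journal of Econometrics* 207, 406–431.

Pötscher, B. M. and Preinerstorfer, D. (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. arXiv:1708.08688, version of April 2019.

Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory* 32, 261–358.

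Vogelsang, T. J. (1998). Trend function hypothesis testing in the presence of serial correlation. *Econometrica* 66, 123–148.

Wall, M. M., Boen, J. and Tweedie, R. (2001). An effective confidence interval for the mean with samples of size one and two. *The American Statistician* 55, 102–105.
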